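\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\mm}{\mathsf m}
\newcommand{\W}{\mathbb W_1}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fr}{\mathfrak r}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}

\begin{document}

\title[A logarithmic barrier for closed loop inclusions]
{Fractional dynamics and a logarithmic barrier for deterministic methods on
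monotone inclusions with closed loop distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the inclusion $0\in A(x)+\mathbb E_{\xi\sim\mm_x}B(x,\xi)$, with $A$
strongly monotone and $B$ cocoercive, when the distribution reacts too strongly
for retraining to contract. The map $x\mapsto\mm_x$ has a prescribed Wasserstein
modulus of continuity, from a class that contains the H\"older moduli and certain
saturating Lipschitz moduli. In an infinite-dimensional Hilbert space, the best
retraining residual that a deterministic method can guarantee with $N$
deployments, given a bound on the initial residual, is
$\fd+(\log N)^{-\Theta(1)}$, where $\fd>0$ is explicit. The accuracy $\fd+\eta$
can therefore be reached at a cost independent of the dimension, but this cost is
exponential in a power of $1/\eta$. The upper bound comes from a dynamic of small
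fractional order. The lower bound covers all adaptive deterministic methods, and
already holds for mean estimation in dimension $2N+4$. For Lipschitz
distributions and uniformly monotone $A$ with modulus $\mu t^p$, $2<p\le4$, we
also compute the worst-case smallest residual of the inclusion, and approach it
by a forward-backward version of the dynamic.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
Let $\cH$ be a real Hilbert space and $(\mm_x)_{x\in\cH}$ a family of probability
measures. We study the closed loop inclusion
\begin{equation}\tag{MI}\label{MI}
0\in A(x)+B_{\mm_x}(x),\qquad B_\mm(x):=\mathbb E_{\xi\sim\mm}[B(x,\xi)],
\end{equation}
where $A$ is maximally monotone and $B$ is cocoercive in $x$ and
$\beta$-Lipschitz in $\xi$. Its solutions are called equilibria. Building on
\cite{EFA,BH}, Si, Ennaji and Fadili \cite{SEF} investigate second order splitting
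dynamics for \eqref{MI}. They take $x\mapsto\mm_x$ to be $\tau$-Lipschitz for the
Wasserstein distance $\W$, and $A$ to be uniformly monotone with a modulus
satisfying
\begin{equation}\label{gain}
\phi(t)>\beta\tau t^2\qquad\text{for all }t>0 .
\end{equation}
For a $\mu$-strongly monotone $A$, this is the stability condition
$\rho:=\beta\tau/\mu<1$ of performative prediction \cite{PZMH,DX}.

These hypotheses leave out strong feedback ($\rho>1$), distributions that are only
H\"older continuous, and the moduli $\phi(t)=\mu t^p$ with $p>2$. We ask how close
to equilibrium a method can get in such cases, and above all how fast.

\subsection{Retraining with decision dependent distributions}
When $A$ is strongly monotone, $A+B_{\mm_x}$ has a unique zero $S(x)$. It is the
decision obtained by deploying $x$ and retraining on the induced distribution.
Equilibria are the fixed points of $S$, and we call $\|x-S(x)\|$ the
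\emph{retraining residual}.

A \emph{deterministic method with $N$ deployments} knows $A$ and $B$. It chooses
$N$ decisions one after another, observes the whole measure $\mm_x$ after each
choice $x$, and returns a point. Its choices are arbitrary functions of its
observations. This includes every deterministic discretization of a first or
second order splitting dynamic that consults $N$ distributions.

\subsection{Presentation of the problem}
Suppose that $A$ is $\mu$-strongly monotone and that
$\W(\mm_x,\mm_y)\le\omega(\|x-y\|)$. Set
\begin{equation}\label{floor}
\Omega(s):=\frac{\beta^2}{\mu^2}\,\omega(\sqrt s)^2,\qquad
\fd=\fd(\Omega):=\Big(\frac12\int_0^\infty\big(\sqrt{\Omega'(s)}-1\big)_+^2\dd s\Big)^{1/2}.
\end{equation}
Our main result concerns \emph{admissible} $\Omega$ (Definition \ref{def:adm}).
These are Bernstein functions whose slope crosses $1$, with a mild regularity
condition at the origin. The following two families are admissible.

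\begin{example}[H\"older distributions]
If $\omega(t)=\tau t^\kappa$ with $0<\kappa<1$, then $\Omega(s)=\rho^2s^\kappa$ and
\[
\fd=\frac{1-\kappa}{\sqrt{2(1+\kappa)}}\;\kappa^{\kappa/(2-2\kappa)}\rho^{1/(1-\kappa)} .
\]
\end{example}

\begin{example}[Saturating Lipschitz distributions]
If $\omega(t)=\tau t/\sqrt{1+t^2}$ and $\rho>1$, then $\Omega(s)=\rho^2s/(1+s)$
and $\fd^2=\frac12(\rho^2-1)-\rho\log\rho$.
\end{example}

To define the dynamic, put for $0<t\le1$
\[
\bar p_n(t):=\prod_{i=1}^n\Big(1-\frac ti\Big),\qquad
p_n(t):=\bar p_{n-1}(t)-\bar p_n(t)=\frac tn\,\bar p_{n-1}(t).
\]
The $p_n(t)$, $n\ge1$, are probability weights, and
$(1-z)^t=1-\sum_{n\ge1}p_n(t)z^n$. Given a map $T:\cH\to\cH$, a point $x_0$ and an
order $\alpha\in(0,1]$, consider
\begin{equation}\tag{FD}\label{FD}
x_n=\bar p_n(\alpha)\,x_0+\sum_{j=1}^np_j(\alpha)\,T(x_{n-j}).
\end{equation}
Equivalently, $T(x_n)-x_n$ is the Gr\"unwald--Letnikov derivative of order $\alpha$
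of the sequence $T(x_n)-x_0$. For $T=S$ and $\alpha=1$ this is plain retraining.
We use it with $\alpha$ close to $0$.

\subsection{Contributions and related works}

\paragraph{\textbf{Related works.}}
\textit{Decision-dependent distributions.}
Retraining converges linearly when $\rho<1$ \cite{PZMH,DX}. Above this threshold,
Anagnostides et al.\ \cite{ACPSY} prove PPAD-hardness and, through \cite{HPV}, a
query bound exponential in the dimension. That bound concerns accuracies which no
dimension-free method can reach, whereas ours concerns accuracies which such
methods do reach. Farina and Perdomo \cite{FP} avoid the threshold by allowing
mixtures of decisions. Here the output is a single decision.

\textit{Minimal displacement.}
Goebel \cite{Goe} showed that a $\rho$-Lipschitz self-map, $\rho\ge1$, of a closed
convex set of diameter $D$ in a Banach space satisfies
$\inf\|x-Tx\|\le(1-1/\rho)D$. The infimum can be positive \cite{LS}. See \cite{CG}
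for a survey and \cite{Kirk,Bar} for H\"older maps. The closest algorithmic works
treat Lipschitz maps on normed spaces. Diakonikolas \cite{Dia} reaches the
residual $(\rho-1)D+\eta$ with a number of evaluations nearly linear in $1/\eta$,
and Bravo, Cominetti and Lee \cite{BCL} attain Goebel's bound asymptotically by a
Halpern iteration. One might expect the optimal residual to be approachable at a
polynomial rate in our classes too. For deterministic methods, we show that it is
not.

\textit{Borrowed ideas.}
The scheme \eqref{FD} is a Mann iteration \cite{Mann}, analysed in the spirit of
Zames--Falb multipliers \cite{ZF}. The integral in \eqref{floor} and the tree
structure in Section \ref{sec:model} were suggested by the optimization of spin
glasses \cite{Sub,HS}, although no result from that field is used. The lower bound
uses Schoenberg's embedding \cite{Sch}, the heavy and light edges of Sleator and
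Tarjan \cite{ST}, Gromov's halving argument \cite{Gro}, and an extension step
modelled on the Debrunner--Flor lemma \cite{DF}.

\smallskip
\paragraph{\textbf{Contributions.}}
Let $\Omega$ be admissible and $\dim\cH=\infty$. Let $e_N$ be the best retraining
residual that a deterministic method with $N$ deployments can guarantee, under the
normalization \eqref{init} of the initial residual. Theorem \ref{thm:main} gives,
for large $N$,
\begin{equation}\label{main}
\frac1{(\log N)^{C}}\ \le\ e_N-\fd\ \le\ C\,\frac{\log\log N}{\log N},
\qquad C=C(\Omega).
\end{equation}
The left inequality is the central result. It rules out any uniform polynomial
rate, whatever inertia, damping, anchoring or memory a deterministic method uses.
Its proof has two parts. First, the nearly optimal points of a suitable instance
form an approximate tree. Second, an adversary can raise the residual at every
leaf the method visits, until exponentially many leaves have been visited.

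Theorem \ref{thm:um} returns to the setting of \cite{SEF} with $\phi(t)=\mu t^p$,
$p>2$, where \eqref{gain} fails. It gives a residual bound for the
forward-backward version of \eqref{FD}, whose limit is optimal in infinite
dimension when $p\le4$.

\smallskip
\paragraph{\textbf{Organization of the paper.}}
After the preliminaries of Section \ref{sec:prel}, Section \ref{sec:upper}
analyses \eqref{FD}. Section \ref{sec:model} builds the extremal instance, and
Section \ref{sec:barrier} proves \eqref{main}. Section \ref{sec:um} treats
uniformly monotone operators. Table \ref{tab} compares the two settings.

\begin{table}[ht]
\centering\small
\caption{The two settings, in infinite dimension.}\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
&Strong monotonicity&Uniform monotonicity\\
\midrule
Modulus of $A$&$\mu t^2$&$\mu t^p$, $2<p\le4$\\
Modulus of $x\mapsto\mm_x$&$\omega$, with $\Omega$ admissible&$\tau t$\\
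Map used in \eqref{FD}&retraining&forward-backward\\
Residual&$\|x-S(x)\|$&$\operatorname{dist}(0,A(x)+B_{\mm_x}(x))$\\
Optimal limit&$\fd$, see \eqref{floor}&$\fr(\beta\tau)$, see \eqref{rfloor}\\
Optimal deterministic excess&$(\log N)^{-\Theta(1)}$&not determined\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and preliminary results}\label{sec:prel}

The space $\cH$ is separable, the data space $\Xi$ is a complete separable metric
space, and all measures have a finite first moment. We write $a_+=\max(a,0)$ and
$a\wedge b=\min(a,b)$. The letters $c,C$ denote positive constants that depend
only on $\Omega$ and may change from line to line.

\subsection{Standing assumptions}

\begin{assumption}\label{as:1}
$A$ is maximally monotone, each $B(\cdot,\xi)$ is $\theta$-cocoercive, and each
$B(x,\cdot)$ is $\beta$-Lipschitz.
\end{assumption}

By Jensen's inequality $B_\mm$ is then $\theta$-cocoercive, and by
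Kantorovich--Rubinstein duality
\begin{equation}\label{KR}
\|B_\mm(x)-B_{\mm'}(x)\|\le\beta\,\W(\mm,\mm').
\end{equation}

\begin{assumption}\label{as:2}
$A$ is $\mu$-strongly monotone, and $\W(\mm_x,\mm_y)\le\omega(\|x-y\|)$ for all
$x,y$.
\end{assumption}

\subsection{Moduli}

\begin{definition}\label{def:adm}
A \emph{modulus} is a continuous, concave, nondecreasing function $\Omega$ on
$[0,\infty)$ with $\Omega(0)=0$ and $\Omega'(\infty)<1$. A map $T$ is an
\emph{$\Omega$-map} if $\|Tx-Ty\|^2\le\Omega(\|x-y\|^2)$ for all $x,y$. A modulus
is \emph{admissible} if $\Omega'$ is completely monotone, $\Omega'(0+)>1$, and
both $\Omega$ and $1/\Omega'$ are H\"older continuous on $(0,1]$.
\end{definition}

Since $\Omega'(\infty)<1$, an $\Omega$-map sends the ball $\mathbb B(x_0,R)$ into
itself once $R$ is large in terms of $\Omega$ and $\|Tx_0-x_0\|$. For admissible
$\Omega$, define
\[
\sigma(s):=\tfrac12\Omega(2s),\qquad \sigma'(s_*)=1,\qquad t_*:=\sigma(s_*),\qquad
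\lambda(s):=1\wedge\sigma'(s)^{-1/2}.
\]
Then $\fd^2=\int_0^{s_*}(1/\lambda-1)^2\dd s$. Both $\sigma$ and $\lambda$ are
nondecreasing and H\"older continuous on bounded subintervals of $[0,\infty)$. The
function $\sigma'$ is completely monotone and nonconstant, so $\log\sigma'$ is
convex with negative derivative. Hence, on any fixed bounded range,
\begin{equation}\label{logcvx}
\sigma'\Big(\frac{s+\tilde s}2\Big)\le\sqrt{\sigma'(s)\sigma'(\tilde s)},\qquad
\sigma'(s+v)\le e^{-cv}\sigma'(s)\quad(v\ge0).
\end{equation}
In particular,
\begin{equation}\label{lam}
1-\lambda(\tilde s)/\lambda(s)\ge c\,(s-\tilde s)\qquad(0\le\tilde s<s\le s_*).
\end{equation}

Let $r_\Omega>0$ solve $\Omega(r_\Omega^2)=r_\Omega^2$. By concavity,
$r_\Omega^2>2s_*$. An \emph{instance} is a problem \eqref{MI} that satisfies
Assumptions \ref{as:1} and \ref{as:2} and
\begin{equation}\label{init}
\|S(0)\|\le r_\Omega .
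\end{equation}
A larger bound in \eqref{init} would only change the constants.

\subsection{Reformulation via the retraining map}

\begin{lemma}\label{lem:S}
Under Assumptions \ref{as:1} and \ref{as:2}, $S$ is an $\Omega$-map, with $\Omega$
as in \eqref{floor}. Conversely, every $\Omega$-map $T$ is the retraining map of
the mean estimation problem
\begin{equation}\label{mean}
A=\mu\,\mathrm{Id},\qquad\Xi=\cH,\qquad B(x,\xi)=-\beta\xi,\qquad
\mm_x=\delta_{\mu T(x)/\beta},
\end{equation}
which satisfies both assumptions.
\end{lemma}

\begin{proof}
The operator $A+B_{\mm_x}$ is maximal and $\mu$-strongly monotone. Its value at
$S(x)$ contains $0$, and its value at $S(y)$ contains
$B_{\mm_x}(S(y))-B_{\mm_y}(S(y))$. By \eqref{KR},
$\mu\|S(x)-S(y)\|\le\beta\W(\mm_x,\mm_y)$. The converse is immediate.
\end{proof}

\section{Convergence Analysis of the Fractional Dynamic}\label{sec:upper}

In this section $\alpha=1/M$, where $M\ge7$ is an integer. We abbreviate
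$p_j:=p_j(\alpha)$ and $q_j:=\sum_{m=1}^Mp_j(m\alpha)$.

\subsection{Preparatory results}

\begin{lemma}\label{lem:scalar}
For every $k\ge0$,\quad
$\sum_{j\ge1}(k^2p_j-q_j)_+\le(k-1)_+^2/(1-4\alpha)$.
\end{lemma}

\begin{proof}
Since $q_j\ge p_j$, we may assume $k>1$. The ratio
$q_j/p_j=\sum_{m}m\prod_{i<j}\frac{i-m\alpha}{i-\alpha}$ is nonincreasing in $j$.
So the sum is either $0$ or $k^2P-Q$, where $P=\bar p_J(\alpha)$ and
$Q=\sum_{m=1}^M\bar p_J(m\alpha)$ for some $J\ge0$.

Let $H_J=\sum_{i\le J}1/i$. For $i\ge2$ and $t\le1$ we have
$1-t/i\ge e^{-t/(i-1)}$, so $\bar p_J(t)\ge(1-t)e^{-tH_J}$. Also
$P\le e^{-\alpha H_J}$. Thus $\bar p_J(m\alpha)\ge(1-m\alpha)P^m$. Using this for
$m\ge2$ gives
\[
Q\ge\sum_{i\ge0}(1-2i\alpha)_+P^{i+1}.
\]
Put $b=1-4\alpha$ and $d_i=(1-2i\alpha)_+-b^i$. The function
$i\mapsto1-2i\alpha-b^i$ is concave and vanishes at $0$, so $d_i\ge0$ up to some
index $i_0$ and $d_i\le0$ afterwards. Moreover
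$\sum_i(1-2i\alpha)_+\ge\frac1{4\alpha}=\sum_ib^i$. Hence
$\sum_id_iP^i\ge P^{i_0}\sum_id_i\ge0$, and so $Q\ge P/(1-bP)$. With $v=1-bP$,
\[
b\,(k^2P-Q)\le k^2+1-k^2v-1/v\le(k-1)^2.\qedhere
\]
\end{proof}

\subsection{Residual estimate}

\begin{theorem}\label{thm:FD}
Let $\Omega$ be any modulus and $T$ an $\Omega$-map that sends $\mathbb B(x_0,R)$
into itself. For $\alpha=1/M$ with an integer $M\ge7$, the iterates of \eqref{FD}
satisfy
\[
\frac1N\sum_{n=0}^{N-1}\|Tx_n-x_n\|^2\le\frac{\fd(\Omega)^2+4R^2N^{-\alpha}}{1-6\alpha}.
\]
In particular, $\inf_x\|Tx-x\|\le\fd(\Omega)$.
\end{theorem}

\begin{remark}
The iteration depends on neither $\Omega$ nor $R$.
\end{remark}

\begin{proof}
Translate so that $x_0=0$, and put $y_n=Tx_n$, $r_n=y_n-x_n$. All $x_n$ and $y_n$
have norm at most $R$. For sequences in $\cH$, define
\[
(D^tv)_n=v_n-\sum_{j=1}^np_j(t)v_{n-j},\qquad [v,w]=\sum_{n<N}\ip{v_n}{w_n}.
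\]
The generating function gives $D^tD^{t'}=D^{t+t'}$ when $t+t'\le1$. Expanding the
squares gives
\begin{equation}\label{dirichlet}
2[D^tv,v]=\sum_{0\le i<n<N}p_{n-i}(t)\|v_n-v_i\|^2
+\sum_{n<N}\big(\bar p_n(t)+\bar p_{N-1-n}(t)\big)\|v_n\|^2 .
\end{equation}

\textbf{Energy identity.} The scheme reads $r=D^\alpha y=D^\alpha x+D^\alpha r$.
Iterating, $r=\sum_{m=1}^MD^{m\alpha}x+D^1r$. In $[r,r]=[r,y]-[r,x]$, use
$r=D^\alpha y$ for the first term and the iterated formula for the second. By
\eqref{dirichlet},
\[
[r,r]\le\frac12\sum_{i<n<N}\big(p_{n-i}\|y_n-y_i\|^2-q_{n-i}\|x_n-x_i\|^2\big)
+R^2\sum_{n<N}\bar p_n(\alpha)-[D^1r,x].
\]

\textbf{Estimates.} We have $p_j\Omega(s)-q_js\le\int_0^\infty(p_j\Omega'-q_j)_+$
for all $s$, and each lag $j$ occurs at most $N$ times. By Lemma \ref{lem:scalar},
the first term is at most $N\fd^2/(1-4\alpha)$. Since
$\bar p_n(\alpha)\le(n+1)^{-\alpha}$, the second is at most $2R^2N^{1-\alpha}$.

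For the third, note that $D^1x=D^{1-\alpha}r-D^1r$. This is the convolution of $r$
with a kernel of $\ell^1$ norm $2\alpha$. Summation by parts and Young's
convolution inequality give
\[
-[D^1r,x]=\sum_{n=1}^{N-1}\ip{r_{n-1}}{x_n-x_{n-1}}-\ip{r_{N-1}}{x_{N-1}}
\le2\alpha[r,r]+2R^2 .
\]
We conclude with $(1-2\alpha)(1-4\alpha)\ge1-6\alpha$.
\end{proof}

\section{An Extremal Instance and its Nearly Optimal Points}\label{sec:model}

In this section and the next, $\Omega$ is admissible. We work in the Hilbert sum
$\cX=\bigoplus_{n\ge0}V_n$ of copies of $\ell^2$. Let $x^n$ be the component of $x$
in $V_n$, let $P_n$ be the projection onto $V_0\oplus\dots\oplus V_n$, and let
$Q_n=\mathrm{Id}-P_n$. Fix $R=R(\Omega)$ such that
\begin{equation}\label{R}
r_\Omega+\sqrt{\Omega(R^2)}+\fd+2\le R .
\end{equation}

\subsection{Construction}

\begin{lemma}\label{lem:model}
There are maps $T_0,u:\cX\to\cX$ with the following properties, where $y=T_0x$,
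$\tilde y=T_0\tilde x$ and $b=\frac12\|x-\tilde x\|^2$.
\begin{enumerate}[(i)]
\item $\|y-\tilde y\|^2=\Omega(\|x-\tilde x\|^2)$,\quad
$\|y\|^2=2\sigma\big(\frac{\|x\|^2+s_*}2\big)-t_*$,\quad and\quad $y^0=0$.
\item $\ip{Q_{n+1}y}{\tilde y}=\sigma\big(b+\ip{Q_nx}{\tilde x}\big)-\sigma(b)$ for
all $n\ge0$.
\item $\|u(x)\|\le C$ and $\|u(x)-u(\tilde x)\|\le\|y-\tilde y\|$. If
$\|x\|,\|\tilde x\|\le R$, then $\ip{u(x)}{y-\tilde y}\ge c\|y-\tilde y\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Omega$ in the form \eqref{levy} of the appendix, and choose $t_0>0$ with
$\pi([t_0,\infty))>0$. Let $\Omega_1(s)=\int_{[t_0,\infty)}(1-e^{-ts})\,\pi(\mathrm dt)$
and $\Omega_2=\Omega-\Omega_1$. Theorem \ref{thm:sch} gives embeddings
$\Psi_1,\Psi_2$ for $\Omega_1,\Omega_2$, with $\|\Psi_1\|$ constant. Then
$\Psi=(\Psi_1,\Psi_2)$ is an embedding for $\Omega$ into a separable Hilbert space
$\cK$.

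Take an orthonormal sequence $(e_j)$ in $V_0$ such that $\Psi(\sqrt{s_*}e_j)$
converges weakly. Let $\Psi_*$ be $\Psi$ minus this limit. Polarization and two
successive limits give
\begin{equation}\label{gram}
2\ip{\Psi_*x}{\Psi_*\tilde x}=\Omega(\|x\|^2+s_*)+\Omega(\|\tilde x\|^2+s_*)
-\Omega(\|x-\tilde x\|^2)-\Omega(2s_*).
\end{equation}
Let $\cK_n$ be the closed span of $\Psi_*(P_n\cX)$, and $\cK_{-1}=\{0\}$. Choose a
linear isometry $U:\cK\to\cX$ that sends $\cK_n\ominus\cK_{n-1}$ into $V_{n+1}$ and
$(\bigcup_n\cK_n)^\perp$ into $V_0$. Set $T_0=U\Psi_*$ and $u=U(\Psi_1,0)$. By
continuity, $\Psi_*x$ lies in the closure of $\bigcup_n\cK_n$. With \eqref{gram},
this proves (i).

For (ii), let $x_j=P_nx+\|Q_nx\|e_j\in P_n\cX$. Then $\|x_j\|\to\|x\|$ and
$\|x_j-\tilde x\|^2\to2b+2\ip{Q_nx}{\tilde x}$. By \eqref{gram},
\[
\ip{\Psi_*x-\Psi_*x_j}{\Psi_*\tilde x}\longrightarrow
\sigma\big(b+\ip{Q_nx}{\tilde x}\big)-\sigma(b).
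\]
The limit is zero when $\tilde x\in P_n\cX$. So the bounded sequence
$\Psi_*x_j\in\cK_n$ converges weakly to the projection of $\Psi_*x$ onto $\cK_n$.
For general $\tilde x$, the left side therefore tends to $\ip{Q_{n+1}y}{\tilde y}$.

The first two claims of (iii) are clear. Since $\|\Psi_1\|$ is constant,
$\ip{u(x)}{y-\tilde y}=\frac12\Omega_1(2b)$. Finally
$\Omega_2(s)\le Cs\le C'\Omega_1(s)$ on $[0,4R^2]$, so $\Omega_1\ge c\,\Omega$ there.
\end{proof}

For $x\in\cX$ and $y=T_0x$, put
\[
s_n:=\|Q_nx\|^2,\qquad\lambda_n:=\lambda(s_n),\qquad
\Lambda y:=\sum_{n\ge0}\lambda_ny^{n+1}.
\]
The sequence $s_n$ decreases to $0$. Taking $\tilde x=x$ in (ii) gives
$\|Q_{n+1}y\|^2=\sigma(s_n)$.

\begin{proposition}\label{prop:floor}
For every $x\in\cX$,
\begin{equation}\label{stab}
\|y-x\|^2\ge\fd^2+\|x-\Lambda y\|^2+c\,(s_*-s_0)_+^3
+c\sum_{n\ge1}\big((s_{n-1}\wedge s_*)-s_n\big)_+^2 .
\end{equation}
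Consequently $\inf_x\|T_0x-x\|=\fd$.
\end{proposition}

\begin{proof}
For $0<l\le1$ we have the identity
\[
\|w-v\|^2=(1-l)\|w\|^2-(1/l-1)\|v\|^2+l^{-1}\|v-lw\|^2 .
\]
Since $\lambda\le\lambda_n$ on $[s_{n+1},s_n]$, it yields
\[
\|y^{n+1}-x^{n+1}\|^2\ge(1-\lambda_n)\|y^{n+1}\|^2
-\int_{s_{n+1}}^{s_n}\Big(\frac1\lambda-1\Big)+\|x^{n+1}-\lambda_ny^{n+1}\|^2 .
\]
This also holds if $\lambda_n=0$, because then $x^{n+1}=0$. For $n\ge1$ we have
$\|y^{n+1}\|^2=\int_{s_n}^{s_{n-1}}\sigma'$. Moreover
$(1-\lambda)\sigma'-(1/\lambda-1)=(1/\lambda-1)^2$. Summing over $n$ and adding
$\|x^0\|^2$, we obtain
\[
\|y-x\|^2\ge\|x-\Lambda y\|^2+\int_0^{s_0}\Big(\frac1\lambda-1\Big)^2
+\sum_{n\ge1}\int_{s_n}^{s_{n-1}}(\lambda-\lambda_n)\sigma'+(1-\lambda_0)\|y^1\|^2 .
\]
By \eqref{lam}, $(\lambda(s)-\lambda_n)\sigma'(s)\ge c(s-s_n)$ for
$s_n<s\le s_*$. This proves \eqref{stab} when $s_0\ge s_*$.

If $s_0<s_*$, then Lemma \ref{lem:model}(i) and \eqref{logcvx} give
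\[
\|y^1\|^2\ge2\sigma\Big(\frac{s_0+s_*}2\Big)-\sigma(s_*)-\sigma(s_0)
=\int_{s_0}^{s_*}\Big[\sigma'(s)-\sigma'\Big(\frac{s+s_*}2\Big)\Big]\dd s
\ge\int_{s_0}^{s_*}\frac{1-\lambda}{\lambda^2}.
\]
Writing $1-\lambda_0=(1-\lambda)+(\lambda-\lambda_0)$ and using \eqref{lam} twice,
\[
(1-\lambda_0)\|y^1\|^2\ge\int_{s_0}^{s_*}\Big(\frac1\lambda-1\Big)^2
+c\int_{s_0}^{s_*}(s-s_0)(s_*-s)\dd s .
\]
This proves \eqref{stab}. The last claim follows with Theorem \ref{thm:FD}.
\end{proof}

\subsection{Tree structure}
Call $x$ \emph{$\eps$-optimal} if $\|x\|\le R$ and $\|T_0x-x\|\le\fd+\eps$. For
points $x_i$, write $y_i=T_0x_i$ and $\delta_{ij}=\frac12\|y_i-y_j\|^2$. Let
$\ell=\lambda\circ\sigma^{-1}$ on $[0,t_*]$. The measure $\mathrm d\ell$ has mass
at most $1$, and a continuous positive density on $[t_*/2,t_*]$.

The next lemma says that the images of two $\eps$-optimal points consist, up to
small errors, of a common part and two orthogonal branches.

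\begin{lemma}\label{lem:tree}
Let $0<\eps\le1$. To each $\eps$-optimal $x$, with $y=T_0x$, one can attach a
measurable curve $y(t)$, $0<t\le t_*$, with $\|y(t)\|\le C$, so that the following
holds with $\nu=C\eps^c$. For all $\eps$-optimal $x_1,x_2,x_3$, not necessarily
distinct:
\begin{enumerate}[(a)]
\item $\big|\ip{y_1(t)}{y_2(t')}-(t\wedge t'-\delta_{12})_+\big|\le\nu$ and
$\big|\ip{y_1(t)}{y_2}-(t-\delta_{12})_+\big|\le\nu$;
\item $\big\|y_1-x_1-\int_0^{t_*}y_1(t)\dd\ell(t)\big\|\le\nu$;
\item $\delta_{23}\le\max(\delta_{12},\delta_{13})+\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f\approx g$ if the numbers or vectors $f,g$ differ by at most $C\eps^c$,
uniformly in all points and indices. All quantities below are bounded, so
$\approx$ is preserved by products, square roots, $\sigma$ and $\lambda$.

\textbf{One point.} By \eqref{stab}, $x\approx\Lambda y$ and
$(s_*-s_0)_+\approx0$. In particular $x^0\approx0$. Suppose $s_0>s_*$. Since
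$\lambda_n^2\sigma'\le1\wedge\sigma'$ on $[s_n,s_{n-1}]$,
\[
\|\Lambda y\|^2\le\|y^1\|^2+\int_0^{s_0}1\wedge\sigma'
=s_*+2\sigma\Big(\frac{\|x\|^2+s_*}2\Big)-2\sigma(s_*)
\le\|x\|^2-c\big(\|x\|^2-s_*\big)^2 .
\]
The last step uses $\sigma'(s_*)=1$ and $\sigma''\le-c$ on the relevant range. So
in all cases $\|x\|^2\approx s_0\approx s_*$. Using \eqref{stab} again, we get
\begin{equation}\label{one}
\|y\|^2\approx t_*,\qquad y^1\approx0,\qquad s_{n+1}\approx s_n,\qquad
x^n\approx0\qquad(n\ge0).
\end{equation}

\textbf{Two points.} Let $\tilde x$ be another $\eps$-optimal point, and put
\[
b=\tfrac12\|x-\tilde x\|^2,\quad \gamma_n=\ip{Q_nx}{\tilde x},\quad
W_n=\|P_n(x-\tilde x)\|^2,\quad a_n=|\ip{x^n}{\tilde x^n}| .
\]
The sequence $W_n$ is nondecreasing, and
\begin{equation}\label{bW}
2(b+\gamma_n)=W_n+s_n+\tilde s_n .
\end{equation}
Fix $n$ with $W_n>0$, and let $m>n$. By Lemma \ref{lem:model}(ii),
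\[
\ip{y^{m+1}}{\tilde y^{m+1}}=\sigma(b+\gamma_{m-1})-\sigma(b+\gamma_m).
\]
The two arguments of $\sigma$ differ by $a_m$. By \eqref{bW}, both are at least
$\frac12(W_n+s_m+\tilde s_m)$. So \eqref{logcvx} and $\lambda^2\sigma'\le1$ give
\[
\lambda_m\tilde\lambda_m|\ip{y^{m+1}}{\tilde y^{m+1}}|\le e^{-cW_n}a_m .
\]
Sum over $m>n$. Since $x\approx\Lambda y$, and likewise for $\tilde x$, the
Cauchy--Schwarz inequality shows that the left sides add up to
$\sum_{m>n}a_{m+1}$, up to $C\eps^c$. As $a_{n+1}\approx0$, we get
$(1-e^{-cW_n})\sum_{m>n}a_m\approx0$. Hence there is $\nu_0\approx0$, with
$\nu_0>0$, such that
\[
W_0\le\nu_0,\qquad W_n|\gamma_n|\le\nu_0^2\quad\text{for all }n .
\]

Let $n_*\ge1$ be the first index with $W_n>\nu_0$, or $n_*=\infty$ if there is
none. For $n\ge n_*$ we have $\gamma_n\approx0$. For $n<n_*$ we have
$P_nx\approx P_n\tilde x$, hence $s_n\approx\tilde s_n$, and
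$\gamma_n\approx s_n-b$ by \eqref{bW}. If $n_*<\infty$, comparing the indices
$n_*-1$ and $n_*$ with \eqref{one} gives $s_{n_*}\approx b$. If $n_*=\infty$, then
$b\approx0$. As $s_n$ is monotone, in both cases $\gamma_n\approx(s_n-b)_+$ for
all $n$. With $\delta=\sigma(b)=\frac12\|y-\tilde y\|^2$, Lemma
\ref{lem:model}(ii) and symmetry give
\begin{equation}\label{two}
\ip{Q_{n+1}y}{\tilde y}\approx(\sigma(s_n)-\delta)_+\approx(\sigma(\tilde s_n)-\delta)_+ .
\end{equation}

\textbf{The curves.} Let $n(t)$ be the first index with $\sigma(s_n)\le t$, and
set $y(t)=Q_{n(t)+1}y$. By \eqref{one}, $\sigma(s_{n(t)})\approx t$ and
$y(t_*)\approx y$.

For (a), we may assume $n:=n(t)\ge\tilde n(t')$. Then $\ip{y(t)}{\tilde y(t')}$ is
the left side of \eqref{two}. It is therefore close to $(t-\delta)_+$, and also
close to a number that is at most $(t'-\delta)_+$. This gives the first estimate.
The second follows by taking $t'=t_*$.

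For (b), the component of $\int y(t)\dd\ell(t)$ in $V_{m+1}$ is
$(1-\lambda_{m-1})y^{m+1}$ for $m\ge1$, and its other components vanish. Since
$\lambda_{m-1}\approx\lambda_m$ and $y^1\approx0$, the integral is
$\approx y-\Lambda y\approx y-x$.

For (c), put $t=t_*\wedge\max(\delta_{12},\delta_{13})$. We may assume $t>0$. Let
$h_i=y_i(t_*)-y_i(t)$. By (a), $\|h_i\|^2\approx\ip{h_1}{h_i}\approx t_*-t$ for
$i=1,2,3$. Hence $h_2\approx h_1\approx h_3$, and
\[
2\delta_{23}\approx\|y_2(t)-y_3(t)\|^2\approx2t-2(t-\delta_{23})_+\le2t.\qedhere
\]
\end{proof}

\section{The Logarithmic Barrier under Strong Monotonicity}\label{sec:barrier}

\subsection{Preparatory results}
We want to perturb the values $y_n=T_0x_n$ so that each residual grows and no
distance between values grows. The perturbation must be chosen \emph{online}: its
$n$th value may depend only on $x_1,\dots,x_n$. For a given pair $m,n$, we write
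$\Delta f=f_n-f_m$.

\begin{lemma}\label{lem:online}
There are constants $K_0,C_0$ such that the following holds for all large $N$,
with $K=\lceil K_0\log N\rceil$ and $\eps=K^{-C_0}$. To any sequence of at most $N$
points $x_n$ that are $\eps$-optimal, one can assign online vectors $z_n\in\cX$
such that, for all $m,n$,
\[
\|z_n\|\le1,\qquad\|\Delta z\|^2\le\ip{\Delta z}{\Delta y},\qquad
\ip{z_n}{y_n-x_n}\le-K^{-9}.
\]
\end{lemma}

\begin{proof}
Choose $C_0$ so that Lemma \ref{lem:tree} holds with $\nu=K^{-5}$. Below, (a), (b)
and (c) refer to that lemma. Put $h=t_*/(6K)$ and $t_j=t_*/2+3jh$ for $0\le j\le K$.
For large $N$ we have $2\nu\le h$.

\textbf{Heavy and light scales.} Let $N_n(t)=\#\{m\le n:\delta_{nm}\le t\}$, so
that $1\le N_n(t)\le N$. Call $j\in\{0,\dots,K-1\}$ \emph{heavy} for $n$ if
$N_n(t_{j+1})\le2N_n(t_j)$, and \emph{light} otherwise. Each $n$ has at most
$\log_2N$ light scales. Set $\varsigma_{nj}=-1$ if $j$ is heavy for $n$, and
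$\varsigma_{nj}=1$ otherwise.

Let $L_{nj}$ be a maximal subset of
\[
\{\,l<n:\ j\text{ is heavy for }l,\ \ t_j+h\le\delta_{ln}\le t_j+2h\,\}
\]
whose distinct elements $l,l'$ satisfy $\delta_{ll'}>t_j+\nu$. We claim that
\begin{equation}\label{few}
\#L_{nj}\le1+\log_2N .
\end{equation}
List its elements as $l_1<l_2<\cdots$, and let
$G_i=\{m\le l_i:\delta_{l_im}\le t_j\}$. These sets are nonempty, and they are
disjoint by (c). If $m\in G_{i'}$ with $i'\le i$, two applications of (c) give
$\delta_{l_im}\le t_j+2h+2\nu\le t_{j+1}$. As $j$ is heavy for $l_i$, it follows
that $\sum_{i'\le i}\#G_{i'}\le2\,\#G_i$. So these partial sums at least double at
each step. They are at most $N$, which proves \eqref{few}.

\textbf{A nearly monotone field.} Define
\begin{align*}
v_{nj}&=2y_n(t_j+\tfrac32h)-y_n(t_j+h)-y_n(t_j+2h),&
\chi_j(t)&=\big(\tfrac h2-|t-t_j-\tfrac32h|\big)_+,\\
w_{nj}&=y_n(t_j+h)-y_n(t_j),&
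\psi_j(t)&=h\wedge(t_j+h-t)_+ .
\end{align*}
By (a), for all $m,n$,
\begin{equation}\label{vw}
\ip{v_{nj}}{y_m}=-\chi_j(\delta_{nm})+O(\nu),\qquad
\ip{w_{nj}}{y_m}=\psi_j(\delta_{nm})+O(\nu).
\end{equation}
Consider the online vectors
\[
Z_n=\sum_{j<K}\Big(\varsigma_{nj}v_{nj}-\sum_{l\in L_{nj}}w_{lj}\Big).
\]
By \eqref{few}, this sum has $O(K^2)$ terms. So $\|Z_n\|=O(K^2)$, and errors of
size $O(\nu)$ per term add up to $O(K^{-3})$. Since $\chi_j(0)=0$, and
$\psi_j(\delta_{ln})=0$ for $l\in L_{nj}$,
\[
\ip{Z_n}{y_n-y_m}=\sum_{j}\Big(\varsigma_{nj}\chi_j(\delta_{nm})
+\sum_{l\in L_{nj}}\psi_j(\delta_{lm})\Big)+O(K^{-3}).
\]
Let $m<n$, and add the same formula with $m$ and $n$ exchanged. All the $\psi_j$
terms are nonnegative. The term $(\varsigma_{nj}+\varsigma_{mj})\chi_j(\delta_{nm})$
is at least $-h$. It is negative only if $j$ is heavy for $m$ and
$t_j+h\le\delta_{nm}\le t_j+2h$. In that case, maximality gives $l\in L_{nj}$ with
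$\delta_{lm}\le t_j+\nu$, and so $\psi_j(\delta_{lm})\ge h-\nu$. Therefore
\begin{equation}\label{Zmon}
\ip{Z_n-Z_m}{y_n-y_m}\ge-CK^{-3}\qquad\text{for all }m,n .
\end{equation}

\textbf{Nearby points.} Call $m,n$ \emph{adjacent} if $\delta_{nm}\le t_*/8$, and
\emph{linked} if a chain of adjacent indices joins them. Such a chain needs at most
$N$ steps. Halving it repeatedly and using (c), we see that linked indices satisfy
\[
\delta_{nm}\le t_*/8+\nu\lceil\log_2N\rceil\le t_*/4 .
\]
If $n,n'$ are linked, then by (c) the numbers $\max(\delta_{ln},t_*/2)$ and
$\max(\delta_{ln'},t_*/2)$ differ by at most $\nu$, for every $l$. The functions
$\chi_j,\psi_j$ are $1$-Lipschitz and constant on $[0,t_*/2]$. So \eqref{vw} gives
$\ip{Z_i}{y_n-y_{n'}}=O(K^{-3})$ for every $i$. With \eqref{Zmon},
\begin{equation}\label{Zlink}
\ip{Z_i-Z_l}{y_n-y_m}\ge-CK^{-3}
\qquad\text{if $i$ is linked to $n$ and $l$ is linked to $m$.}
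\end{equation}

\textbf{The gain.} Let $i$ be linked to $n$. Since $\delta_{in}\le t_*/4$, (a)
gives, for all $t$ and $l$,
\[
\ip{v_{ij}}{y_n(t)}=\chi_j(t)+O(\nu),\qquad\ip{w_{lj}}{y_n(t)}\ge-2\nu .
\]
The integrals $\int\chi_j\dd\ell$ lie between $c_1h^2$ and $c_2h^2$, with
$c_1,c_2>0$ depending only on $\Omega$. By (b),
\[
\ip{Z_i}{y_n-x_n}\le\sum_j\varsigma_{ij}\int\chi_j\dd\ell+CK^{-3}
\le-h^2\big(c_1K-(c_1+c_2)\log_2N\big)+CK^{-3}.
\]
Fix $K_0$ so large that the bracket is at least $c_1K/2$. For large $N$,
\begin{equation}\label{Zgain}
\ip{Z_i}{y_n-x_n}\le-c/K\qquad\text{if $i$ is linked to $n$.}
\end{equation}

\textbf{Removing the errors.} We choose by induction a convex combination $\zeta_n$
of the vectors $Z_i$ with $i\le n$ linked to $n$, such that for all pairs
\begin{equation}\label{zeta}
K^{-7}\|\Delta\zeta\|^2\le\ip{\Delta\zeta}{\Delta y}+K^{-2}\|\Delta y\|^2 .
\end{equation}
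For nonadjacent pairs this is automatic when $N$ is large. Indeed, the left side
is $O(K^{-3})$, the inner product is at least $-CK^{-3}$ by \eqref{Zlink}, and
$\|\Delta y\|^2\ge t_*/4$.

Let $I$ be the set of $m<n$ adjacent to $n$. If $I$ is empty, put $\zeta_n=Z_n$.
Otherwise consider, for $m\in I$, the convex functions
\[
f_m(\zeta)=K^{-7}\|\zeta-\zeta_m\|^2-\ip{\zeta-\zeta_m}{y_n-y_m}-K^{-2}\|y_n-y_m\|^2 .
\]
Let $\varpi$ be a probability on $I$, and $\bar\zeta=\sum\varpi_m\zeta_m$. With
variances and covariances taken under $\varpi$,
\[
\sum_m\varpi_mf_m(\bar\zeta)\le K^{-7}\operatorname{Var}(\zeta)
-\operatorname{Cov}(\zeta,y)-K^{-2}\operatorname{Var}(y)\le0 .
\]
The last inequality is the average of \eqref{zeta} over $\varpi\otimes\varpi$. By
the minimax theorem, some $\zeta_n\in\operatorname{conv}\{\zeta_m:m\in I\}$
satisfies $f_m(\zeta_n)\le0$ for all $m\in I$. This completes the induction.

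Finally, put $z_n=\frac12K^{-7}\zeta_n+K^{-9}y_n$. For large $N$ we have
$\|z_n\|\le1$. By \eqref{Zgain},
$\ip{z_n}{y_n-x_n}\le-cK^{-8}+CK^{-9}\le-K^{-9}$. By \eqref{zeta},
\[
\|\Delta z\|^2\le\tfrac12K^{-14}\|\Delta\zeta\|^2+2K^{-18}\|\Delta y\|^2
\le\tfrac12K^{-7}\ip{\Delta\zeta}{\Delta y}+K^{-9}\|\Delta y\|^2
=\ip{\Delta z}{\Delta y}.\qedhere
\]
\end{proof}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Fix $\mu,\beta,\theta$ and $\omega$ such that the function $\Omega$ in
\eqref{floor} is admissible. There are $C$ and $N_0$, depending only on $\Omega$,
such that the following holds for $N\ge N_0$.
\begin{enumerate}[(i)]
\item \textup{(Upper bound).} For every instance, the dynamic \eqref{FD} with
$T=S$, $x_0=0$ and $1/\alpha=\lfloor\log N/\log\log N\rfloor$ satisfies
\[
\min_{n<N}\|x_n-S(x_n)\|\le\fd+C\,\frac{\log\log N}{\log N}.
\]
\item \textup{(Lower bound).} Let $\dim\cH\ge2N+4$. For every deterministic method
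with $N$ deployments, there is an instance of the form \eqref{mean} on which its
output $\hat x$ satisfies
\[
\|\hat x-S(\hat x)\|\ge\fd+(\log N)^{-C}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In finite dimension an exact equilibrium exists by Brouwer's theorem, so (ii)
expresses a lack of information. The instance is built in response to the
deployments, and the proof does not cover randomized methods. We do not determine
the optimal power of $\log N$.
\end{remark}

\begin{proof}
Part (i) follows from Lemma \ref{lem:S} and Theorem \ref{thm:FD}. Indeed,
\eqref{init} gives an invariant ball whose radius depends only on $\Omega$, and
$N^{-\alpha}\le1/\log N$.

For (ii), we first show how to answer online any $N+2$ queries $x_n\in\cX$ by
vectors $\hat y_n$ such that
\begin{equation}\label{goal}
\|\Delta\hat y\|^2\le\Omega(\|\Delta x\|^2),\qquad
\|\hat y_n-x_n\|\ge\fd+\eps^4K^{-9},\qquad
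\|\hat y_n\|\le r_\Omega\ \text{ if }x_n=0 .
\end{equation}
Here $K$ and $\eps$ come from Lemma \ref{lem:online}, applied with $N+2$ points.

\textbf{The answers.} Suppose first that all queries have norm at most $R$. Put
\[
y_n=T_0x_n,\qquad E_n=\|y_n-x_n\|-\fd,\qquad g_n=1\wedge(2-2E_n/\eps)_+ .
\]
By Proposition \ref{prop:floor}, $0\le E_n\le C$. Concavity of $\Omega$ gives
$\|\Delta x\|\le C\|\Delta y\|$, hence $|\Delta E|\le C\|\Delta y\|$. Apply Lemma
\ref{lem:online} to the queries with $E_n\le\eps$, and set $z_n=0$ for the others.
With a small constant $a>0$, answer
\[
\hat y_n=y_n-aF_n-\eps^4G_n,\qquad F_n=E_n^2\,u(x_n),\qquad G_n=g_nz_n .
\]
The term $G_n$ raises the residual at nearly optimal points. The term $F_n$ creates
slack at the other points.

\textbf{Distances.} By Lemma \ref{lem:model}(iii),
\[
\ip{\Delta F}{\Delta y}\ge c\,(E_n^2+E_m^2)\|\Delta y\|^2,\qquad
\|\Delta F\|\le C(E_n+E_m)\|\Delta y\| .
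\]
By Lemma \ref{lem:model}(i), $\|T_00\|^2<\Omega(s_*)\le r_\Omega^2$. We can
therefore fix $a=a(\Omega)$ so small that
\[
a\|\Delta F\|^2\le\tfrac12\ip{\Delta F}{\Delta y},\qquad
a\|F_n\|\le\tfrac12\min\big(E_n,\ 1,\ r_\Omega-\|T_00\|\big).
\]
Expanding the square then gives
\[
\|\Delta\hat y\|^2\le\|\Delta y\|^2-c\,(E_n^2+E_m^2)\|\Delta y\|^2
-2\eps^4\ip{\Delta G}{\Delta y}+2\eps^8\|\Delta G\|^2 .
\]
If $E_n,E_m\le\eps/2$, then $\Delta G=\Delta z$, and the last two terms have a
nonpositive sum by Lemma \ref{lem:online}.

Otherwise $E_n^2+E_m^2\ge\eps^2/4$. If $E_n,E_m\le\eps$, then
$\|\Delta G\|\le\|\Delta z\|+|\Delta g|$ and $\|\Delta z\|\le\|\Delta y\|$. If one
of them exceeds $\eps$, its cutoff vanishes, so $\|\Delta G\|\le|\Delta g|$. In both
cases $\|\Delta G\|\le C\eps^{-1}\|\Delta y\|$. The last two terms are then at most
$C\eps^3\|\Delta y\|^2$, which the second term absorbs for large $N$.

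So $\|\Delta\hat y\|\le\|\Delta y\|$ for all pairs. This is the first property in
\eqref{goal}.

\textbf{Residuals.} Let $r_n=y_n-x_n$. If $E_n>\eps/2$, then
$\|\hat y_n-x_n\|\ge\fd+\eps/4-\eps^4\ge\fd+\eps^4$. If $E_n\le\eps/2$, then
\[
\|\hat y_n-x_n\|\ge\|r_n\|-\eps^4\frac{\ip{z_n}{r_n}}{\|r_n\|}-\frac{E_n}2
\ge\fd+\frac{\eps^4K^{-9}}{\fd+\eps}.
\]
Rescaling $\cH$ preserves admissibility and only changes the constants in the
theorem, so we may assume from the start that $\fd\le1/2$. The second property in
\eqref{goal} follows. The third holds for large $N$ by the choice of $a$.

A query outside $\mathbb B(0,R)$ receives the answer given to its projection onto
that ball. The projection is nonexpansive, so the first property persists. By
\eqref{R}, every answer has norm at most $R-\fd-1$, so the second persists too.

\textbf{The instance.} Treat the point $0$, the $N$ deployments and the output
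$\hat x$ as queries in $\cH$. We maintain a linear isometry $J$ from a
finite-dimensional subspace of $\cH$ into $\cX$. Given a query $x$, extend $J$ so
that its domain contains $x$, and let $\hat y$ be the answer to $Jx$. Extend $J$
again so that its range contains $\hat y$, and declare $T(x)=J^{-1}\hat y$. This
uses at most $2N+4$ dimensions of $\cH$. When $x$ is a deployment, show the method
the measure $\delta_{\mu T(x)/\beta}$.

By \eqref{goal} and Corollary \ref{cor:ext}, $T$ extends to an $\Omega$-map on
$\cH$ with $\|T(0)\|\le r_\Omega$. Then \eqref{mean} is an instance with $S=T$. Being
deterministic, the method makes the same deployments on it and returns $\hat x$.
Since $\eps^4K^{-9}\ge(\log N)^{-C}$, the proof is complete.
\end{proof}

\begin{corollary}
Let $\Omega$ be admissible and $\dim\cH=\infty$. Let $N(\eta)$ be the least number
of deployments with which a deterministic method guarantees a retraining residual
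at most $\fd+\eta$ on all instances. For small $\eta>0$,
\[
\exp(\eta^{-c})\le N(\eta)\le\exp\big(C\eta^{-1}\log(1/\eta)\big).
\]
\end{corollary}

\begin{proof}
Solve the two bounds of Theorem \ref{thm:main} for $N$. A method with fewer than
$N_0$ deployments can be viewed as one with $N_0$.
\end{proof}

\section{Splitting under Uniform Monotonicity}\label{sec:um}

We now keep the Lipschitz distributions of \cite{SEF} and drop \eqref{gain}.

\begin{assumption}\label{as:3}
$\W(\mm_x,\mm_y)\le\tau\|x-y\|$ for all $x,y$, and $A$ is uniformly monotone with
modulus $\mu t^p$, where $p>2$. That is, $\ip{a-a'}{x-x'}\ge\mu\|x-x'\|^p$ whenever
$a\in A(x)$ and $a'\in A(x')$.
\end{assumption}

Let $\res(x)=\operatorname{dist}(0,A(x)+B_{\mm_x}(x))$ and $\Phi(s)=\mu s^{p/2}$.
Define
\begin{equation}\label{rfloor}
\fr(b):=\Big(\frac12\int_0^\infty\big(b-\Phi'(s)\big)_+^2\dd s\Big)^{1/2}
=\frac{(p-2)\,b}{\sqrt{2p(p-1)}}\Big(\frac{2b}{p\mu}\Big)^{1/(p-2)}.
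\end{equation}
The forward-backward map is
$S_\gamma(x)=(\mathrm{Id}+\gamma A)^{-1}(x-\gamma B_{\mm_x}(x))$.

\begin{theorem}\label{thm:um}
Let $b=\beta\tau>0$.
\begin{enumerate}[(i)]
\item Under Assumptions \ref{as:1} and \ref{as:3}, let $0<\gamma\le2\theta$ and
$\alpha=1/M$ with an integer $M\ge7$. The iterates of \eqref{FD} with $T=S_\gamma$
satisfy
\[
\limsup_{N\to\infty}\frac1N\sum_{n<N}\res(S_\gamma x_n)^2
\le\frac{\fr(b+\gamma b^2/2)^2}{1-6\alpha}.
\]
In particular, $\inf\res\le\fr(b)$.
\item Let $2<p\le4$ and $\dim\cH=\infty$. For every $r<\fr(b)$, some problem
satisfying Assumptions \ref{as:1} and \ref{as:3} has $\res(x)\ge r$ for all $x$.
\end{enumerate}
\end{theorem}

\begin{remark}
For these moduli, arbitrarily weak feedback can thus destroy all equilibria. We do
not claim an analogue of Theorem \ref{thm:main}(ii) for this class.
\end{remark}

\begin{proof}
(i) Put $F(x)=x-\gamma B_{\mm_x}(x)$ and $k=1+\gamma b$. By cocoercivity and
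\eqref{KR}, $F$ is $k$-Lipschitz. If $y=S_\gamma x$, then $(F(x)-y)/\gamma\in A(y)$.
For two points, uniform monotonicity therefore gives
\[
k^2\|\Delta x\|^2\ge\|\Delta F\|^2\ge\|\Delta y\|^2+2\gamma\Phi(\|\Delta y\|^2).
\]
So $S_\gamma$ is an $\Omega$-map, where $\Omega$ is the inverse of the convex
superlinear function $G(s)=(s+2\gamma\Phi(s))/k^2$. A change of variables gives
$\fd(\Omega)^2=\frac12\int_0^\infty(1-\sqrt{G'})_+^2$. Moreover,
\[
1-\sqrt{G'}=\frac{2\gamma\,(b+\gamma b^2/2-\Phi')}{k\,(k+\sqrt{1+2\gamma\Phi'})},
\]
so $\fd(\Omega)\le\frac\gamma k\,\fr(b+\gamma b^2/2)$. Finally
$(F(x)-F(y))/\gamma\in A(y)+B_{\mm_y}(y)$, hence
$\res(y)\le\frac k\gamma\|x-y\|$. Now apply Theorem \ref{thm:FD}.

(ii) Identify $\cH$ with $\cX$. Take $\Xi=\cH$, $B(x,\xi)=-\beta\xi$ and
$\mm_x=\delta_{\tau x}$, so that $B_{\mm_x}(x)=-bx$. Choose $\eta>0$ so small that
$f=(1+\eta)\Phi'$ satisfies $\frac12\int(b-f)_+^2>r_+^2$. Put $L=\fr(b)+1$, and fix
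$D>0$ with $\mu D^{p-1}-bD\ge2L$. For small $\gamma>0$, let
\[
k=\frac{2+\gamma b}{2-\gamma b},\qquad
\Omega(s)=k^2\int_0^s\frac{\mathrm dv}{1+2\gamma f(v)} .
\]
Since $2<p\le4$, $f$ is a Bernstein function. So $\Omega'$ is completely monotone
\cite[Chapter 3]{SSV}, and $\Omega$ is admissible. Let $T_0$ be given by Lemma
\ref{lem:model}, and let $A_0$ be the operator whose graph consists of the pairs
\[
(z,a)=\Big(\tfrac12\big(x+k^{-1}T_0x\big),\ \tfrac1\gamma\big(x-k^{-1}T_0x\big)\Big),
\qquad x\in\cH .
\]
The map $T_0/k$ is nonexpansive, so $\|\Delta z\|\le\|\Delta x\|$. By Lemma
\ref{lem:model}(i),
\[
\ip{\Delta a}{\Delta z}=\int_0^{\|\Delta x\|^2}\frac f{1+2\gamma f}
\ge\int_0^{\|\Delta z\|^2}\frac f{1+2\gamma f}.
\]
Thus $A_0$ is monotone. It is maximal by Minty's theorem, since
$z+\frac\gamma2a=x$. If $2\gamma f(4D^2)\le\eta$, the last integral is at least
$\Phi(\|\Delta z\|^2)$ whenever $\|\Delta z\|\le2D$.

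Next, $a-bz=(\frac1\gamma-\frac b2)(x-T_0x)$. By Proposition \ref{prop:floor}, the
infimum of $\|a-bz\|$ over the graph is
$r_\gamma=(\frac1\gamma-\frac b2)\,\fd(\Omega)$. As $\gamma\to0$, the functions
$(\sqrt{\Omega'}-1)_+/\gamma$ converge to $(b-f)_+$, with uniformly bounded values
and supports. So $r<r_\gamma<L$ for small $\gamma$.

Pick $(z_0,a_0)$ in the graph with $\|a_0-bz_0\|\le L$. Let $A$ be the sum of $A_0$
and the normal cone of $\mathbb B(z_0,D)$. It is maximally monotone by
Rockafellar's sum theorem \cite{BC}, because $z_0\in\operatorname{dom}A_0$ is
interior to the ball. It has modulus $\mu t^p$, because its domain has diameter at
most $2D$.

Inside the ball, $\res\ge r_\gamma$. Outside it, $\res=\infty$. If $\|z-z_0\|=D$ and
$w\in A(z)-bz$, then
\[
\ip{w-(a_0-bz_0)}{z-z_0}\ge\mu D^p-bD^2\ge2LD,
\]
so $\|w\|\ge L>r$.
\end{proof}

\appendix
\section{Embedding and extension theorems}

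A continuous function $\Omega$ on $[0,\infty)$ with $\Omega(0)=0$ has a completely
monotone derivative if and only if
\begin{equation}\label{levy}
\Omega(s)=a_0s+\int_{(0,\infty)}(1-e^{-ts})\,\pi(\mathrm dt),
\end{equation}
with $a_0\ge0$ and a measure $\pi\ge0$ such that
$\int(1\wedge t)\,\pi(\mathrm dt)<\infty$ \cite[Chapter 3]{SSV}.

\begin{theorem}[Schoenberg \cite{Sch}]\label{thm:sch}
Let $\Omega$ be of the form \eqref{levy}. There is a map $\Psi$ from $\cH$ to a
separable Hilbert space with $\|\Psi x-\Psi y\|^2=\Omega(\|x-y\|^2)$. If $a_0=0$ and
$\pi$ is finite, one can take
$\ip{\Psi x}{\Psi y}=\frac12\int e^{-t\|x-y\|^2}\pi(\mathrm dt)$, so that
$\|\Psi\|$ is constant.
\end{theorem}

\begin{theorem}[Kirszbraun \cite{Kir}]\label{thm:kir}
A nonexpansive map from a subset of a Hilbert space to another Hilbert space has a
nonexpansive extension to the whole space.
\end{theorem}

\begin{corollary}\label{cor:ext}
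If $\Omega$ is of the form \eqref{levy}, every $\Omega$-map from a subset of $\cH$
to $\cH$ extends to an $\Omega$-map on $\cH$.
\end{corollary}

\begin{proof}
Extend $\Psi x\mapsto Tx$ by Theorem \ref{thm:kir}, and compose with $\Psi$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ACPSY} I.~Anagnostides, R.~Chauhan, I.~Panageas, T.~Sandholm and J.~Yan.
On the computational complexity of performative prediction. arXiv:2601.20180.

\bibitem{Bar} C.~S. Barroso. H\"older-contractive mappings, nonlinear extension
problem and fixed point free results. arXiv:2207.03057.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{BH} R.~I. Bo\c t and D.~A. Hulett. Second order splitting dynamics with
vanishing damping for additively structured monotone inclusions. arXiv:2201.01017.

\bibitem{BCL} M.~Bravo, R.~Cominetti and J.~Lee. Minimax-optimal Halpern iterations
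for Lipschitz maps. arXiv:2601.15996.

\bibitem{CG} E.~Casini and K.~Goebel. Why and how much Brouwer's fixed point theorem
fails in noncompact setting? \emph{Milan J. Math.} 78, 2010.

\bibitem{DF} H.~Debrunner and P.~Flor. Ein Erweiterungssatz f\"ur monotone Mengen.
\emph{Arch. Math.} 15, 1964.

\bibitem{Dia} J.~Diakonikolas. Pushing the complexity boundaries of fixed-point
equations: adaptation to contraction and controlled expansion. arXiv:2506.17698.

\bibitem{DX} D.~Drusvyatskiy and L.~Xiao. Stochastic optimization with
decision-dependent distributions. \emph{Math. Oper. Res.} 48, 2023.

\bibitem{EFA} H.~Ennaji, J.~Fadili and H.~Attouch. Stochastic monotone inclusion
with closed loop distributions. arXiv:2407.13868.

\bibitem{FP} G.~Farina and J.~C. Perdomo. The stability of online algorithms in
performative prediction. arXiv:2602.24207.

\bibitem{Goe} K.~Goebel. On the minimal displacement of points under Lipschitzian
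mappings. \emph{Pacific J. Math.} 45, 1973.

\bibitem{Gro} M.~Gromov. Hyperbolic groups. In \emph{Essays in Group Theory}.
Springer, 1987.

\bibitem{HPV} M.~D. Hirsch, C.~H. Papadimitriou and S.~A. Vavasis. Exponential lower
bounds for finding Brouwer fixed points. \emph{J. Complexity} 5, 1989.

\bibitem{HS} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean
field spin glasses. \emph{FOCS}, 2022.

\bibitem{Kirk} W.~A. Kirk. H\"older continuity and minimal displacement.
\emph{Numer. Funct. Anal. Optim.} 19, 1998.

\bibitem{Kir} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche
Transformationen. \emph{Fund. Math.} 22, 1934.

\bibitem{LS} P.~K. Lin and Y.~Sternfeld. Convex sets with the Lipschitz fixed point
property are compact. \emph{Proc. Amer. Math. Soc.} 93, 1985.

\bibitem{Mann} W.~R. Mann. Mean value methods in iteration.
\emph{Proc. Amer. Math. Soc.} 4, 1953.

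\bibitem{PZMH} J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner and M.~Hardt.
Performative prediction. \emph{ICML}, 2020.

\bibitem{SSV} R.~L. Schilling, R.~Song and Z.~Vondra\v cek. \emph{Bernstein
Functions}, 2nd ed. De Gruyter, 2012.

\bibitem{Sch} I.~J. Schoenberg. Metric spaces and completely monotone functions.
\emph{Ann. of Math.} 39, 1938.

\bibitem{SEF} W.~Si, H.~Ennaji and J.~Fadili. Second order splitting dynamics for
stochastic monotone inclusions with closed loop distribution. arXiv:2606.06280.

\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. A data structure for dynamic trees.
\emph{J. Comput. System Sci.} 26, 1983.

\bibitem{Sub} E.~Subag. Following the ground states of full-RSB spherical spin
glasses. \emph{Comm. Pure Appl. Math.} 74, 2021.

\bibitem{ZF} G.~Zames and P.~L. Falb. Stability conditions for systems with monotone
and slope-restricted nonlinearities. \emph{SIAM J. Control} 6, 1968.

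\end{thebibliography}

\end{document}
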